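# A Short Convergence Proof for Modular Rate Assignment in CDMA Networks, Under a Sharp Condition on the Utility Split

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the modular rate assignment algorithm of Price and Javidi, which divides each wireless user's utility between the MAC and transport layers using a weight $\sigma\in(0,1)$. Their main theorem asserts convergence to the proportionally fair rates for all small constant step sizes, with no condition on $\sigma$. We show that this is false in general, and we give a short proof for every $\sigma$ above a threshold $\sigma^*$ determined by the network. Below the threshold, convergence to the optimum is impossible, so only $\sigma=\sigma^*$ is left open. Every network has $\sigma^*\le 2\gamma/(4+\gamma)$, where $\gamma$ is the target $E_b/N_t$, and this bound is best possible for $\gamma<4$. The results assume a static network, synchronous projected price updates, and a transport rate cap above the optimal rates.

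## I. INTRODUCTION

A wireless data source is limited both by congestion on the wired links it uses and by the interference it causes at base stations. Price and Javidi [1] proposed handling these limits in separate modules. Each wireless source keeps a transport rate and a MAC rate, and a pair of local prices pushes the two together. Theorem 1 of [1] states that, for all sufficiently small step sizes, these rates converge to the proportionally fair assignment.

That theorem cannot be proved exactly as stated. The algorithm gives a fraction $\sigma$ of each wireless utility to the MAC layer, and if $\sigma$ is too small, the optimal rate can be a local *minimum* of the function that the MAC layer maximizes. For a given network, we prove the full conclusion of the theorem for all $\sigma>\sigma^*$, with explicit step sizes, and we disprove it for all $\sigma<\sigma^*$. The conventions needed for these statements are given in Section III.

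The convergence proof examines the Lagrangian at just one price vector. The sign of one derivative shows that the weight $2\gamma/(4+\gamma)$, if it is below 1, makes the optimal rates best responses to suitable prices. Any additional weight makes deviations from those rates quadratically costly. The distance from the current prices to the optimal ones then decreases at each step. No dual function, Hessian bound or auxiliary convex problem is needed.

Section II reviews earlier work and the model. Section III states the algorithm and the convergence theorem, Section IV shows that the condition on $\sigma$ is needed, and Section V concludes. Appendix I contains the entire convergence proof, and Appendix II proves the negative results.

## II. BACKGROUND MATERIAL

### A. Earlier and Related Work

Price-based rate control goes back to Kelly, Maulloo and Tan [2] and to Low and Lapsley [3]. The proof in [1], which is the only earlier one we know for this algorithm, follows the pattern of [3]. Through five lemmas and three propositions, it argues that there is no duality gap and that the dual function has a Lipschitz gradient. It then invokes a convergence theorem for gradient projection. As Section IV explains, this dual function is in fact not differentiable.

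Our telescoping argument is the classical one for Uzawa's method [4]; Bertucci [5, Theorem 1] gives a concise account. That version assumes a strongly convex objective and a Lagrangian that is convex for every multiplier. The corresponding concavity fails here, so we supply the inequality that the argument needs from quadratic growth at a single multiplier.

Our results are also related to work on nonconcave utilities. Lee, Mazumdar and Shroff [6] show that such utilities can destabilize price-based control. Hande, Zhang and Chiang [7] give necessary and sufficient conditions for convergence in terms of continuity of the rates at the optimal prices. The idea that behavior at the optimal prices is decisive should be credited to them, although we use none of their theorems. Our contribution is the estimate for this model (Lemmas 1 and 2), the resulting threshold, and the counterexamples.

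### B. Network Setting

There are $M$ sources with transport rates $x_i$. Sources $i\le N$ are wireless and also have MAC rates $\alpha_i$. Wired link $j$ has capacity $C_j>0$, and $\psi_{ij}\in\{0,1\}$ indicates whether source $i$ uses it. Every wired source uses at least one link.

Wireless source $i$ is tracked by sector $b(i)$ and has channel gain $g_{il}\ge0$ to sector $l$, with $g_{ib(i)}>0$. The chip bandwidth $W$, the target $\gamma$ and the interference limit $K$ are positive constants. We write

$$
G_{il}=\frac{g_{il}}{g_{ib(i)}},\qquad \bar K=\frac{K}{\gamma(1+K)},\qquad r(t)=\frac{t}{W+\gamma t}.
$$

Note that $0<r'(t)=W/(W+\gamma t)^2\le 1/W$ for $t\ge0$.

### C. Optimal Rates and Prices

**Problem P.** Maximize $\sum_{i=1}^M\log x_i$ over $x\ge0$ and $\alpha$, subject to

- C1. $\sum_{i\le M}\psi_{ij}x_i\le C_j$ for every link $j$;
- C2. $\sum_{i\le N}G_{il}\,r(\alpha_i)\le\bar K$ for every sector $l$;
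- C3. $x_i=\alpha_i$ for $i\le N$;
- C4. $0\le\alpha_i\le W/4$ for $i\le N$.

The feasible set is compact and contains a positive point. Hence a solution exists, and all its rates are positive. By C3, we may identify a solution with its vector $x^*$.

Given link prices $\lambda$ and sector prices $\mu$, put $q_i=\sum_j\psi_{ij}\lambda_j$. Put $p_i=\sum_lG_{il}\mu_l$ for $i\le N$, and $p_i=0$ for $i>N$.

**Definition 1:** A *KKT triple* $(x^*,\lambda^*,\mu^*)$ consists of a solution of Problem P and nonnegative prices, which vanish on the slack constraints in C1 and C2, such that

$$
\kappa_i:=\frac1{x_i^*}-q_i^*-p_i^*r'(x_i^*)\ \ge\ 0\quad\text{for all } i, \tag{1}
$$

with $\kappa_i=0$ unless $i\le N$ and $x_i^*=W/4$.

## III. CONVERGENCE OF THE MODULAR ALGORITHM

Fix $\sigma\in(0,1)$. The state of the algorithm is a price vector $\eta=(\lambda,\mu,\nu^+,\nu^-)\ge0$. For $i\le N$, let $w_i=1-\sigma$ and $\nu_i=\nu_i^+-\nu_i^-$. For $i>N$, let $w_i=1$ and $\nu_i=0$. Each iteration applies the following rules, which are Eqns (4)–(9) of [1].

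**Transport Layer Rule**

$$
x_i\in\arg\max_{0<t\le X}\ \big\{w_i\log t-(q_i+\nu_i)t\big\},\qquad i\le M. \tag{2}
$$

**MAC Layer Rule**

$$
\alpha_i\in\arg\max_{0<t\le W/4}\ \big\{\sigma\log t+\nu_it-p_i\,r(t)\big\},\qquad i\le N. \tag{3}
$$

**Price Rules**

$$
\begin{aligned}
\lambda_j&\leftarrow\Big[\lambda_j+\xi\Big(\sum\nolimits_i\psi_{ij}x_i-C_j\Big)\Big]^+, &
\nu_i^+&\leftarrow\big[\nu_i^++\zeta_1(x_i-\alpha_i)\big]^+,\\
\mu_l&\leftarrow\Big[\mu_l+\beta\Big(\sum\nolimits_iG_{il}\,r(\alpha_i)-\bar K\Big)\Big]^+, &
\nu_i^-&\leftarrow\big[\nu_i^-+\zeta_2(\alpha_i-x_i)\big]^+.
\end{aligned} \tag{4}
$$

We have made two conventions explicit.

1. The price rules are gradient projection steps, as specified in the text and proof of [1]. The displayed equations there truncate an increment only at zero price, which read literally would permit negative prices.
2. Rule (2) needs a finite cap $X$, since $q_i+\nu_i$ can be nonpositive. Fact 4 of [1] takes $X=W/\gamma$. We allow any $X$ that is at least as large as every optimal rate. The algorithm clearly cannot reach a solution that exceeds the cap.

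Now suppose that the weight is $s$ and that a wireless source faces the prices of a KKT triple. Its transport rule is stationary at $x_i^*$ when $\nu_i=(1-s)/x_i^*-q_i^*$. With this coordination price, its MAC objective is

$$
F_i^s(t)=s\log t+\Big(\frac{1-s}{x_i^*}-q_i^*\Big)t-p_i^*\,r(t).
$$

**Definition 2:** A weight $s\in(0,1)$ is *admissible* if, for some KKT triple, $x_i^*$ maximizes $F_i^s$ on $(0,W/4]$ for every $i\le N$. The *threshold* $\sigma^*$ is the infimum of the admissible weights, or 1 if there are none.

Our main result is proved in Appendix I.

**Theorem 1:** *Every network has $\sigma^*\le2\gamma/(4+\gamma)$. Suppose that $\sigma^*<\sigma<1$, which holds in particular if $2\gamma/(4+\gamma)<\sigma<1$. Then Problem P has a unique solution, and there is a $\delta_0>0$ with the following property. For all $\beta,\xi,\zeta_1,\zeta_2\in(0,\delta_0)$, all nonnegative initial prices and all choices of maximizers, the rates generated by (2)–(4) converge to that solution.*

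*For any admissible $s<\sigma$, one may take $\delta_0=m/(R^2H)$, where*

$$
m=\min\{1-\sigma,\ \sigma-s\},\qquad R=\max\{X,\ W/4\},\qquad H=4+\sum_{i,j}\psi_{ij}+\frac1{W^2}\sum_{i,l}G_{il}^2 .
$$

## IV. NECESSITY OF THE CONDITION ON THE WEIGHT

The next two results are proved in Appendix II. They show that the restriction in Theorem 1 comes from the algorithm itself.

**Theorem 2:** *Suppose that $0<\sigma<\sigma^*$ and that $X$ strictly exceeds every optimal rate. Then the rates generated by (2)–(4) do not converge to a solution of Problem P, whatever the positive step sizes, initial prices and choices of maximizers.*

**Corollary 1:** *With the cap $X=W/\gamma$ of [1], the failure in Theorem 2 occurs in each of the following cases.*

*(a) For any $\gamma>0$ and any $0<\sigma<\min\{1,\,2\gamma/(4+\gamma)\}$, it occurs in a one-source network with a suitable $K$.*

*(b) For $\gamma=4$ dB, $K=6$ dB and $\sigma=0.75$, it occurs in a network with four sources and two sectors.*

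Part (b) uses the values of $\gamma$, $K$ and $\sigma$ from the simulations in [1], though not the network simulated there. For this $\gamma$, Theorem 1 shows that any $\sigma\in[0.78,1)$ works in every network.

It is also worth seeing why the smoothness argument of [1] is unavailable for any $\sigma$. Fix $p_i$ so large that the objective in (3) has a positive second derivative at $W/8$. Then $W/8$ is never a maximizer. Yet as $\nu_i$ runs from $-\infty$ to $+\infty$, the maximizers move from near $0$ to $W/4$. If the maximizer were always unique, it would vary continuously. So some $\nu_i$ has two maximizers, and these give distinct subgradients of the dual function, contrary to Lemma 3 of [1]. Our proof is unaffected by such jumps.

## V. CONCLUSIONS AND FUTURE WORK

Under the conventions of Section III, and with a cap above the optimal rates, the modular algorithm converges to the optimum for small constant step sizes when $\sigma>\sigma^*$, and it cannot do so when $\sigma<\sigma^*$. If $\gamma<4$, a designer can ensure the first case without knowing the topology, by taking $2\gamma/(4+\gamma)<\sigma<1$.

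We have not decided the boundary case $\sigma=\sigma^*$. We also have not treated the state-dependent step sizes or the approximate signaling discussed in Section IV of [1].

## APPENDIX I: SUPPORTING LEMMAS AND PROOF OF THEOREM 1

The only outside result we use is the Fritz John multiplier rule; see [8] for an elementary proof.

**Fact 1:** *Let $y$ be a local maximizer of a $C^1$ function $f$ on an open set, subject to finitely many $C^1$ constraints $f_c\le0$. Then there are multipliers $u_0,u_c\ge0$, not all zero, with $u_cf_c(y)=0$ and $u_0\nabla f(y)=\sum_cu_c\nabla f_c(y)$.*

Apply this to Problem P on the set $x>0$, after eliminating $\alpha$ by C3. Each tight constraint has a nonzero gradient with nonnegative entries, so $u_0\ne0$. Dividing by $u_0$ gives a KKT triple, with $\kappa_i$ the multiplier of $x_i\le W/4$.

**Lemma 1:** *If $\gamma<4$, then $s=2\gamma/(4+\gamma)$ is admissible.*

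*Proof:* Fix a KKT triple and a source $i\le N$. Put $a=x_i^*$ and $\theta=a\,p_i^*r'(a)$. By (1), $0\le\theta\le1$. Eliminating $q_i^*$ by (1) gives

$$
(F_i^s)'(t)=\kappa_i+s\Big(\frac1t-\frac1a\Big)+\frac\theta a\Big(1-\frac{r'(t)}{r'(a)}\Big).
$$

Let $u=\gamma t/W$ and $v=\gamma a/W$, so that $r'(t)/r'(a)=(1+v)^2/(1+u)^2$. Then, for every $s$ and $\gamma$,

$$
(F_i^s)'(t)=\kappa_i+\frac{a-t}{at}\left[\,s-\theta\Big(1-\frac{1-uv}{(1+u)^2}\Big)\right]. \tag{5}
$$

For $t\le W/4$ we have $u,v\le\gamma/4<1$, and hence

$$
\frac{1-uv}{(1+u)^2}\ \ge\ \frac{1-(\gamma/4)^2}{(1+\gamma/4)^2}\ =\ \frac{4-\gamma}{4+\gamma}\ =\ 1-s .
$$

The bracket in (5) is therefore at least $s-\theta s\ge0$. So $F_i^s$ is nondecreasing on $(0,a]$. If $a<W/4$, then $\kappa_i=0$ and $F_i^s$ is nonincreasing on $[a,W/4]$. ∎

Write $z=(x,\alpha)$, ranging over $Z=(0,X]^M\times(0,W/4]^N$. Let $h(z)$ be the vector of the expressions that multiply the step sizes in (4), and let $\delta_c$ be the step size of coordinate $c$. Define

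$$
\mathcal L(z,\eta)=\sum_{i\le M}w_i\log x_i+\sigma\sum_{i\le N}\log\alpha_i-\eta\cdot h(z).
$$

Up to a term independent of $z$, this is the sum of the objectives in (2) and (3). The algorithm thus reads

$$
z(n)\in\arg\max_{z\in Z}\mathcal L(z,\eta(n)),\qquad \eta_c(n+1)=\big[\eta_c(n)+\delta_c\,h_c(z(n))\big]^+ .
$$

Fix an admissible $s<\sigma$ and a KKT triple that witnesses it. Let $z^*\in Z$ be the corresponding solution. For $i\le N$, set $\nu_i^*=(1-\sigma)/x_i^*-q_i^*$. Let $\eta^*$ consist of $\lambda^*$, $\mu^*$ and the positive and negative parts of $\nu^*$. Then

$$
h_c(z^*)\le0\quad\text{and}\quad\eta_c^*\,h_c(z^*)=0\quad\text{for all } c. \tag{6}
$$

**Lemma 2:** *For every $z\in Z$,*

$$
\mathcal L(z^*,\eta^*)-\mathcal L(z,\eta^*)\ \ge\ \frac m{2R^2}\,\|z-z^*\|^2 .
$$

*Proof:* The function $\ell_i(t)=\log t-t/x_i^*$ is stationary at $x_i^*$ and has $\ell_i''\le-1/R^2$ on $(0,R]$. On that interval, therefore,

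$$
\ell_i(x_i^*)-\ell_i(t)\ \ge\ (t-x_i^*)^2/(2R^2).
$$

We have $q_i^*+\nu_i^*=w_i/x_i^*$, by the choice of $\nu_i^*$ for wireless sources and by (1) for wired ones. So at $\eta^*$ the objective in (2) is $w_i\ell_i$. The objective in (3) is

$$
F_i^\sigma=F_i^s+(\sigma-s)\,\ell_i,
$$

and $F_i^s$ is maximized at $x_i^*$. Since $w_i\ge m$ and $\sigma-s\ge m$, summing over all the objectives gives the claim. ∎

*Proof of Theorem 1:* The bound on $\sigma^*$ follows from Lemma 1 if $\gamma<4$, and it is trivial otherwise. If $\sigma^*<\sigma<1$, an admissible $s<\sigma$ exists, so Lemma 2 applies.

Any solution $z$ of Problem P lies in $Z$. By (6) and $h(z)\le0$, it satisfies

$$
\mathcal L(z,\eta^*)\ge\sum_i\log x_i=\mathcal L(z^*,\eta^*).
$$

Lemma 2 then forces $z=z^*$, which proves uniqueness.

For convergence, put $e_n=\|z(n)-z^*\|^2$ and $d(n)=h(z(n))-h(z^*)$. Adding the inequality $\mathcal L(z(n),\eta(n))-\mathcal L(z^*,\eta(n))\ge0$ to Lemma 2 at $z=z(n)$ cancels the utilities and leaves

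$$
2\,(\eta(n)-\eta^*)\cdot d(n)\ \le\ -\frac m{R^2}\,e_n . \tag{7}
$$

Moreover, $\|d(n)\|^2\le He_n$. Indeed, by Cauchy–Schwarz and $0<r'\le1/W$, the link coordinates contribute at most $e_n\sum\psi_{ij}$, the sector coordinates at most $e_nW^{-2}\sum G_{il}^2$, and the coordination coordinates at most $4e_n$.

By (6), $\eta_c^*=[\eta_c^*+\delta_ch_c(z^*)]^+$. Since $[\cdot]^+$ is 1-Lipschitz,

$$
|\eta_c(n+1)-\eta_c^*|\ \le\ |\eta_c(n)-\eta_c^*+\delta_c\,d_c(n)| .
$$

Let $\Phi_n=\sum_c(\eta_c(n)-\eta_c^*)^2/\delta_c$ and $\delta=\max_c\delta_c<\delta_0$. Square the last inequality, divide by $\delta_c$, sum over $c$ and apply (7). This gives

$$
\Phi_{n+1}\ \le\ \Phi_n-\frac m{R^2}\,e_n+\delta He_n\ =\ \Phi_n-(\delta_0-\delta)H\,e_n .
$$

Since $\Phi_n\ge0$, we obtain $\sum_ne_n\le\Phi_0/\big((\delta_0-\delta)H\big)<\infty$. Hence $z(n)\to z^*$. ∎

## APPENDIX II: PROOFS OF THEOREM 2 AND COROLLARY 1

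*Proof of Theorem 2:* Suppose that the rates converge to a solution $x^*$. We show that $\sigma$ is admissible, which contradicts $\sigma<\sigma^*$.

For large $n$ the cap in (2) is inactive, so $q_i+\nu_i=w_i/x_i$. In particular, $q_i=1/x_i$ for wired sources. For wireless sources, (3) gives $\sigma/\alpha_i+\nu_i-p_ir'(\alpha_i)\ge0$, with equality if $\alpha_i<W/4$. Eliminating $\nu_i$ yields

$$
q_i+p_i\,r'(\alpha_i)\ \le\ \frac{1-\sigma}{x_i}+\frac\sigma{\alpha_i},\qquad\text{with equality if }\alpha_i<W/4. \tag{8}
$$

Thus every $q_i$ and $p_i$ stays bounded. A constraint in C1 or C2 that is tight at $x^*$ involves some source with a positive coefficient, so its price stays bounded too. By (4), the price of a slack constraint is eventually zero.

Pass to a subsequence along which $(\lambda,\mu)\to(\lambda^*,\mu^*)$. Taking limits in (8) and in the wired equalities shows that $(x^*,\lambda^*,\mu^*)$ is a KKT triple. Along this subsequence, $\nu_i\to(1-\sigma)/x_i^*-q_i^*$ for $i\le N$. Now compare $\alpha_i(n)$ with any fixed $t\in(0,W/4]$ in (3) and take the limit. This gives $F_i^\sigma(x_i^*)\ge F_i^\sigma(t)$, so $\sigma$ is admissible. ∎

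*Proof of Corollary 1:* Suppose that the solution is unique, that it leaves all links slack, and that it gives some wireless source $i$ a rate $a<W/4$. Then every KKT triple has $q_i^*=\kappa_i=0$, and hence $\theta=1$ in (5). At $t=a$, the bracket in (5) equals

$$
s-\frac{2v}{1+v}=s-2\gamma r(a).
$$

If this is negative, then $a$ is a strict local minimum of $F_i^s$, and $s$ is not admissible. Therefore

$$
\sigma^*\ \ge\ \min\{1,\ 2\gamma r(a)\}. \tag{9}
$$

In both examples below, all link capacities exceed $W$, so the links are slack.

(a) Take one wireless source and one sector. Choose $K<\min\{1,\gamma/4\}$ so close to this bound that $2K/(1+K)>\sigma$. The unique solution is $a=KW/\gamma$, which is less than both $W/4$ and $X$. Since $2\gamma r(a)=2K/(1+K)$, (9) gives $\sigma^*>\sigma$.

(b) Take two sectors, each tracking two wireless sources, with $G_{il}=1/20$ for $l\ne b(i)$. Here $\gamma=10^{0.4}<4$ and $K=10^{0.6}$. The solution is unique, by Theorem 1 applied with any weight above $2\gamma/(4+\gamma)$. By symmetry, it gives all four sources the largest feasible common rate $a$. Constraint C2 is tight when

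$$
\gamma r(a)=\frac{K}{2.1\,(1+K)}=0.3805\ldots
$$

This is less than $\gamma r(W/4)=\gamma/(4+\gamma)=0.3857\ldots$, so C2 is the binding constraint and $a<W/4<X$. By (9), $\sigma^*>0.76>\sigma$.

In both cases Theorem 2 applies. ∎
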